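# Sharp Limits of Risk Parity in Cardinality-Constrained Binary Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When portfolio weights are continuous, every asset can be made to carry the same risk. The binary risk parity model, recently proposed as a target for quantum optimization, only chooses which $k$ of $n$ assets to hold at equal weight. We determine how close to parity this choice can come. For every covariance matrix with variances at most one, a classical polynomial-time algorithm selects $k$ assets whose risk contributions differ by at most $\frac{k^2}{2(n-k)}+\mathcal O(\sqrt{\log k})$. The leading constant $1/2$ is optimal, and the worst-case sum of squared differences is $\Theta(k^6/n^2)$ for all $k\ge\sqrt n$. The same constant is a computational threshold: for $k\approx n^\gamma$ with $1/2<\gamma<1$, beating it is NP-hard even when an exactly balanced portfolio exists. A fixed-point argument extends the existence bound to non-convex risk polynomials of any degree $K$, with optimal leading term $k^K/(Kn)$.

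## I. INTRODUCTION

Risk parity is a widely used alternative to mean–variance portfolio selection [1]. It asks that every asset held contribute equally to the total risk. For a positive definite covariance matrix, long-only weights with this property exist and are unique [2]. They exist on every subset of the assets, so a cardinality constraint [3] does not obstruct parity as long as the weights remain continuous.

Yuan *et al.* [4] recently introduced a binary version of the model and treated it by combining Grover adaptive search with the alternating direction method of multipliers (ADMM). Their problem is

$$
\min_{\mathbf x\in\{0,1\}^n,\ \mathbf x^\intercal\mathbf 1=k}\ \sum_{i\ne j}\big(x_i(\boldsymbol\Sigma\mathbf x)_i-x_j(\boldsymbol\Sigma\mathbf x)_j\big)^2+\lambda\Big(-\boldsymbol\mu^\intercal\mathbf x+\tfrac12\mathbf x^\intercal\boldsymbol\Sigma\mathbf x\Big), \tag{1}
$$

where $\boldsymbol\Sigma$ holds the covariances and $\boldsymbol\mu$ the expected returns. Their analysis concerns convergence to a stationary point and leaves the quality of that point open. In a related hybrid scheme, convergence is known not to certify quality [5]. A more basic question comes first: *once the weights are frozen, how close to parity can a portfolio of $k$ assets be?*

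In this article, we answer this question. Let $S$ be the support of $\mathbf x$. The risk contribution of $i\in S$ is $r_i=\sum_{j\in S}\Sigma_{ij}$. We define the *spread* and the *disparity* of $S$ by

$$
\Delta(S)=\max_{i,j\in S}(r_i-r_j),\qquad D(S)=\sum_{i,j\in S}(r_i-r_j)^2 .
$$

Expanding the squares shows that the first sum in Eq. (1) equals

$$
\frac nk\,D(S)+\frac{2(n-k)}{k}\,(\mathbf x^\intercal\boldsymbol\Sigma\mathbf x)^2 .
$$

Hence $D(S)$ is the part of the model that measures parity. Everything else depends only on the total variance and the return.

With variances at most one, an arbitrary portfolio can have spread of order $k$. We give a classical polynomial-time algorithm that always achieves

$$
\Delta(S)\le\frac{k^2}{2(n-k)}+\mathcal O\big(\sqrt{\log k}\big).
$$

We then show that the leading term is optimal in two senses. Some matrices admit no better portfolio (Theorem 4). Moreover, finding a better one is NP-hard even under the promise that exact parity is possible (Theorem 5). Finally, we prove a sharp existence theorem for polynomials of any degree, with no convexity assumption (Theorem 7).

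We know of no earlier bound for this question on covariance matrices. The closest work concerns graphs, where the $r_i$ are the degrees of an induced subgraph. Alon, Krivelevich and Sudakov [6, Theorem 1.2] showed that a large graph of density at least $p$ has an induced subgraph on at least $\frac12(\varepsilon/6)^{144\varepsilon^{-2}\ln(1/p)}n$ vertices whose degrees agree within a factor $1+\varepsilon$. Applied to a graph or its complement, this gives spread $\varepsilon k$ for some $k\ge e^{-\mathcal O(\varepsilon^{-2}\log(1/\varepsilon))}n$. Corollary 8 reaches the same spread at $k=\big(\frac{2\varepsilon}{1+2\varepsilon}-o(1)\big)n$, which is optimal to first order in $\varepsilon$, and it allows $k$ to be prescribed. Finding a largest exactly regular induced subgraph of a given degree is NP-hard [7], but that result does not locate an approximation threshold.

Section II collects the tools we use. Section III presents the algorithm and the matching example, and Sec. IV proves the hardness result. Section V treats higher degrees. We discuss resources in Sec. VI and open questions in Sec. VII.

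## II. FRACTIONAL PORTFOLIOS AND ROUNDING

This section fixes notation and recalls three known tools. Unless stated otherwise, $2\le k<n$.

*a. Fractional portfolios.* Let

$$
\mathcal P=\{\mathbf p\in\mathbb R_{\ge0}^n:\mathbf p^\intercal\mathbf 1=k\},\qquad \mathcal P_1=\mathcal P\cap[0,1]^n .
$$

For $\mathbf p\in\mathcal P_1$, we write $\Delta(\mathbf p)$ for the largest value of $(\boldsymbol\Sigma\mathbf p)_i-(\boldsymbol\Sigma\mathbf p)_j$ over $i,j\in\operatorname{supp}\mathbf p$. On an indicator vector $\mathbf 1_S$ this equals $\Delta(S)$.

*b. Bitwise rounding.* We use the method of Lovász, Spencer and Vesztergombi [8], with coordinates paired to preserve the cardinality. Let $\mathbf p\in\mathcal P_1$ and $J=\lceil\log_2n\rceil$. Replace each $2^Jp_i$ by its floor or ceiling so that the sum remains $2^Jk$, and divide by $2^J$. This gives $\mathbf p^{(J)}\in\mathcal P_1$ with $\|\mathbf p^{(J)}-\mathbf p\|_1\le1$.

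At stage $j=J,\dots,1$, the vector $2^j\mathbf p^{(j)}$ has integer entries and an even sum. Its odd entries can therefore be split into pairs $(a_\ell,b_\ell)$. For signs $s_\ell=\pm1$ to be chosen later, set

$$
\mathbf p^{(j-1)}=\mathbf p^{(j)}+2^{-j}\sum_\ell s_\ell(\mathbf e_{a_\ell}-\mathbf e_{b_\ell}). \tag{2}
$$

For all signs, $\mathbf p^{(j-1)}$ lies in $\mathcal P_1$ and $2^{j-1}\mathbf p^{(j-1)}$ is integral. The process ends at $\mathbf p^{(0)}=\mathbf 1_S$ with $|S|=k$. The supports $U_j=\operatorname{supp}\mathbf p^{(j)}$ satisfy

$$
S\subseteq U_j\subseteq\operatorname{supp}\mathbf p,\qquad |U_j|\le2^jk. \tag{3}
$$

*c. The Gram–Schmidt walk.* Bansal, Dadush, Garg and Lovett [9, Theorem 1.3] give a randomized polynomial-time algorithm with the following guarantee. On input vectors $\mathbf w_\ell$ of Euclidean norm at most one, it outputs signs $s_\ell$ such that

$$
\mathbb E\exp\Big\langle\boldsymbol\theta,\sum_\ell s_\ell\mathbf w_\ell\Big\rangle\le e^{20\|\boldsymbol\theta\|^2}\quad\text{for all }\boldsymbol\theta. \tag{4}
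$$

We apply it to a factorization of a matrix, following [9, 10].

*d. The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma.* Let $C_1,\dots,C_n\subseteq\mathcal P$ be closed. Suppose that every $\mathbf p\in\mathcal P$ lies in $C_i$ for some $i\in\operatorname{supp}\mathbf p$. Then the sets $C_i$ have a common point [11].

## III. MINIMUM-VARIANCE PEELING FOR RISK PARITY WITH FIXED CARDINALITY

We make one assumption on the data:

> **(Normalization)** $\boldsymbol\Sigma$ is positive semidefinite and $\Sigma_{ii}\le1$ for all $i$.

The assumptions on $\boldsymbol\Sigma$ in [4] are $\Sigma_{ii}\le c_2$ and $\boldsymbol\Sigma\succeq c_3\mathbf I$. These describe exactly the matrices $c_3\mathbf I+(c_2-c_3)\boldsymbol\Sigma'$ with $\boldsymbol\Sigma'$ normalized. The identity term shifts all contributions equally. Our upper and lower bounds therefore carry over, with $\Delta$ scaled by $c_2-c_3$ and $D$ by its square.

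A long-only minimum-variance portfolio has equal marginal risks on its support (cf. [2]). The caps $p_i\le1$ break this property, because a capped asset can have a much smaller marginal risk than the others. The key observation is that banning such an asset raises the minimum variance by at least twice the gap. The variance is bounded, so large gaps cannot persist.

> **Algorithm 1: Minimum-variance peeling**
>
> **Input:** a normalized rational matrix $\boldsymbol\Sigma$ and a cardinality $k$. Set $R_0=\{1,\dots,n\}$.
>
> 1. For $t=0,\dots,n-k-1$:
>    - Find $\mathbf p^t$ minimizing $\mathbf p^\intercal\boldsymbol\Sigma\mathbf p$ over all $\mathbf p\in\mathcal P_1$ supported in $R_t$.
>    - Choose $i_t\in\operatorname{supp}\mathbf p^t$ minimizing $(\boldsymbol\Sigma\mathbf p^t)_i$, and set $R_{t+1}=R_t\setminus\{i_t\}$.
> 2. Let $\mathbf p$ be an iterate with the smallest $\Delta(\mathbf p^t)$.
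> 3. Round $\mathbf p$ to a set $S$ as in Proposition 2.
>
> **Result:** $S$.

### A. Peeling

**Proposition 1.** *The vector selected in step 2 satisfies $\Delta(\mathbf p)\le\frac{k^2}{2(n-k)}$.*

*Proof.* Put $\mathbf p^{n-k}=\mathbf 1_{R_{n-k}}$ and $V_t=(\mathbf p^t)^\intercal\boldsymbol\Sigma\mathbf p^t$. Fix $t<n-k$, write $\mathbf g=\boldsymbol\Sigma\mathbf p^t$, and let $\theta$ be the largest value of $g_i$ on $\operatorname{supp}\mathbf p^t$.

Let $i\in R_t$. If $g_i>\theta$, then $p_i^t=0$ by the definition of $\theta$. If $g_i<\theta$, then $p_i^t=1$, since otherwise moving a little weight to $i$ from a held asset attaining $\theta$ would lower the variance. Hence

$$
(g_i-\theta)(p^{t+1}_i-p_i^t)\ge0\quad\text{for all }i\in R_t .
$$

For $i=i_t$ this product equals $\Delta(\mathbf p^t)$. Indeed, $g_i-\theta=-\Delta(\mathbf p^t)$ and $p_i^{t+1}=0$, while $p_i^t=1$ whenever $\Delta(\mathbf p^t)>0$.

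The vectors $\mathbf p^t$ and $\mathbf p^{t+1}$ have the same sum, so convexity gives

$$
V_{t+1}-V_t\ \ge\ 2\,\mathbf g^\intercal(\mathbf p^{t+1}-\mathbf p^t)=2\sum_{i\in R_t}(g_i-\theta)(p_i^{t+1}-p_i^t)\ \ge\ 2\Delta(\mathbf p^t).
$$

Summing over the $n-k$ values of $t$ yields $2\sum_t\Delta(\mathbf p^t)\le V_{n-k}-V_0\le k^2$, where we used $|\Sigma_{ij}|\le1$. ∎

### B. Rounding

Independent rounding can change the contributions by about $\sqrt k$. For a covariance matrix, the error can be made constant in mean square.

**Proposition 2.** *Given a rational $\mathbf p\in\mathcal P_1$, one can find in expected polynomial time a set $S\subseteq\operatorname{supp}\mathbf p$ of size $k$ such that $\mathbf z=\boldsymbol\Sigma(\mathbf 1_S-\mathbf p)$ satisfies*

$$
\max_{i\in S}|z_i|=\mathcal O\big(\sqrt{\log k}\big),\qquad\Big(\frac1k\sum_{i\in S}z_i^2\Big)^{1/2}\le63 .
$$

*Proof.* Write $\Sigma_{ij}=\langle\mathbf v_i,\mathbf v_j\rangle$ with $\|\mathbf v_i\|\le1$. Rational vectors can be computed from an $LDL^\intercal$ factorization, by writing each pivot $a/b=ab/b^2$ as a sum of squares using the binary expansion of $ab$.

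At stage $j$ of the bitwise rounding, run the Gram–Schmidt walk on the vectors $(\mathbf v_{a_\ell}-\mathbf v_{b_\ell})/2$. By Eq. (2), the $i$-th marginal risk changes by $2^{-j}\xi_i$, where

$$
\xi_i=\Big\langle\mathbf v_i,\sum_\ell s_\ell(\mathbf v_{a_\ell}-\mathbf v_{b_\ell})\Big\rangle .
$$

Equation (4) gives $\mathbb Ee^{t\xi_i}\le e^{80t^2}$ for all real $t$. Thus $\mathbb E\xi_i^2\le160$ and $\Pr(|\xi_i|>t)\le2e^{-t^2/320}$ for $t>0$. By Eq. (3), Markov's inequality and a union bound, each of the conditions

$$
\sum_{i\in U_j}\xi_i^2\le640\cdot2^jk,\qquad\max_{i\in U_j}\xi_i^2\le320\ln(2^{j+3}k)
$$

fails with probability at most $1/4$. We repeat the walk until both hold.

The initial passage to $\mathbf p^{(J)}$ changes each marginal risk by at most one. Since $S\subseteq U_j$ for every $j$, the triangle inequality gives

$$
\max_{i\in S}|z_i|\le1+\sum_{j\ge1}2^{-j}\sqrt{320\ln(2^{j+3}k)}=\mathcal O\big(\sqrt{\log k}\big)
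$$

and

$$
\Big(\frac1k\sum_{i\in S}z_i^2\Big)^{1/2}\le1+\sqrt{640}\sum_{j\ge1}2^{-j/2}<63 .\qquad ∎
$$

### C. A matching example

Define the *ladder matrix* by $\Lambda_{ij}=\min(i,j)/n$. It is the covariance matrix of Brownian motion at the times $i/n$, so it is normalized.

**Proposition 3.** *For $\boldsymbol\Sigma=\boldsymbol\Lambda$, every set $S$ of size $k\le n$ satisfies*

$$
\Delta(S)\ge\frac{k(k-1)}{2n},\qquad D(S)\ge\frac{k^2(k^2-1)(4k^2-1)}{90\,n^2}.
$$

*Proof.* List $S$ as $i_1<\dots<i_k$. Then

$$
r_{i_{a+1}}-r_{i_a}=\frac{(k-a)(i_{a+1}-i_a)}n\ge\frac{k-a}n . \tag{5}
$$

Summing over $a$ proves the first bound.

Every difference of contributions is smallest in absolute value when equality holds throughout Eq. (5). In that case the contributions are a constant minus $T_a/n$, where $T_a=a(a+1)/2$ and $0\le a<k$. The numbers $T_a$ have mean $(k^2-1)/6$ and mean square $(k^2-1)(3k^2-2)/60$, so their variance is $(k^2-1)(4k^2-1)/180$. The second bound follows because $D(S)$ is $2k^2$ times the variance of the contributions. ∎

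Propositions 1–3 together give the main theorem.

**Theorem 4 (Optimal parity at fixed cardinality).** *For every normalized $\boldsymbol\Sigma$ there is a set $S$ of size $k$ with*

$$
\Delta(S)\le\frac{k^2}{2(n-k)}+\mathcal O\big(\sqrt{\log k}\big),\qquad D(S)\le2k^2\Big(\frac{k^2}{4(n-k)}+63\Big)^2 .
$$

*For rational input, Algorithm 1 finds such a set in expected polynomial time. With the maximum taken over normalized matrices,*

$$
\max_{\boldsymbol\Sigma}\min_{|S|=k}\Delta(S)=\Big(\frac12+o(1)\Big)\frac{k^2}n\qquad\text{if }\ \sqrt n\,(\log n)^{1/4}\ll k\ll n,
$$

$$
\max_{\boldsymbol\Sigma}\min_{|S|=k}D(S)=\Theta\Big(\frac{k^6}{n^2}\Big)\qquad\text{if }\ \sqrt n\le k\le n .
$$

*Proof.* We have $r_i=(\boldsymbol\Sigma\mathbf p)_i+z_i$ and $S\subseteq\operatorname{supp}\mathbf p$. Propositions 1 and 2 give the bound on $\Delta(S)$. They also bound the standard deviation of the contributions by $\Delta(\mathbf p)/2+63$, which gives the bound on $D(S)$. Rationality is needed only for the running time: step 1 solves convex quadratic programs, which can be done exactly in polynomial time [12].

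Proposition 3 supplies both lower bounds. In the range $k>n/2$, the inequality $|r_i|\le k$ gives $D(S)\le2k^4\le8k^6/n^2$ for every $S$. ∎

**Remark 1.** The formula $k^2/(2n)$ fails for very small $k$. Index $n=2^h$ assets by bit strings of length $h$, and let $\Sigma_{ij}$ be the length of the common prefix divided by $h$. This matrix is normalized, being an average of block-diagonal matrices with all-ones blocks. Among any three strings, two share a strictly longer prefix than either shares with the third. Hence $\Delta(S)\ge1/\log_2n$ whenever $|S|=3$.

## IV. HARDNESS OF IMPROVING THE GUARANTEE

The ladder matrix has no well-balanced portfolio. One might still hope to beat Theorem 4 efficiently on matrices that do have one. The next theorem shows that this is NP-hard, with the same constant.

**Theorem 5.** *Fix rational numbers $\gamma\in(0,1)$ and $\delta\in(0,1/2]$. For normalized rational matrices with $n=\lceil k^{1/\gamma}\rceil$, it is NP-hard to distinguish the following cases:*

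1. *Some set of size $k$ has $\Delta(S)=D(S)=0$.*
2. *Every set of size $k$ has $\Delta(S)\ge(1-\delta)\frac{k(k-1)}{2n}$ and $D(S)\ge2^{-14}k^6/n^2$.*

*Proof.* We reduce from monotone one-in-three satisfiability, which is NP-complete [13]. An instance has $m$ variables and $m'$ clauses, each a set $\{a,b,c\}$ of three variables. It asks for signs $s_j=\pm1$ with $1+s_a+s_b+s_c=0$ in every clause. By repeating clauses we may assume $m'>m\ge3$. Put

$$
q=m+2m',\qquad\eta=\frac1{2q},\qquad B=2+\frac m{2q^2},\qquad L=\Big\lceil(128q^3/\delta)^{\gamma/(1-\gamma)}\Big\rceil,\qquad k=qL .
$$

Then $n=\lceil k^{1/\gamma}\rceil$ is polynomial in $q$, and

$$
n/k\ge128q^3/\delta. \tag{6}
$$

*Construction.* Each variable $j$ and each clause $\{a,b,c\}$ gives two *types*. These are labelled by vectors in $\mathbb R^{1+m}$, namely

$$
-\eta\mathbf e_0\pm\mathbf e_j\qquad\text{and}\qquad\pm(\eta\mathbf e_0+\mathbf e_a+\mathbf e_b+\mathbf e_c),
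$$

respectively. There are fewer than $2q$ types. Create $L$ *gadget assets* of each type and give them the last indices in $\{1,\dots,n\}$. The remaining assets are *ladder assets*.

For a gadget asset $i$ of type $\mathbf u_i$, set $\mathbf v_i=\mathbf u_i+B\mathbf e_0$ and $t_i=1$. For a ladder asset $i$, set $\mathbf v_i=\mathbf 0$ and $t_i=i/n$. Define

$$
\Sigma_{ij}=(1-\delta)\min(t_i,t_j)+\frac\delta8\langle\mathbf v_i,\mathbf v_j\rangle .
$$

Since $q\ge11$, the zeroth coordinate of each gadget vector lies in $[1.9,2.1]$. Hence $\langle\mathbf v_i,\mathbf v_j\rangle/8\in[1/14,1]$ for all gadget assets $i,j$. In particular, $\boldsymbol\Sigma$ is normalized.

Given $S$, let $\mathbf Z=\sum_{j\in S}\mathbf v_j$ and $\tau=\eta Z_0$. Every gadget asset $i\in S$ has

$$
r_i=\kappa+\frac\delta8\langle\mathbf u_i,\mathbf Z\rangle, \tag{7}
$$

where $\kappa$ does not depend on $i$.

*Satisfiable instances.* Let the signs $s_j$ satisfy all clauses. Select all assets of the types $-\eta\mathbf e_0+s_j\mathbf e_j$ and of all clause types. This gives $k$ assets, with $Z_j=s_jL$ for $j\ge1$ and $\tau=\eta(kB-\eta mL)=L$. Thus $\langle\mathbf u,\mathbf Z\rangle=0$ for every selected type $\mathbf u$, and Eq. (7) gives exact parity.

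*Unsatisfiable instances.* Let $S$ have size $k$ and contain $g$ gadget assets. There are three cases.

(i) Suppose $g\ge k-L/2$. Then $\tau\ge1.9\,\eta g\ge L/2$. Call a type *heavy* if $S$ contains at least $L/(4q)$ of its assets. The other types account for fewer than $L/2$ assets. The heavy types therefore account for more than $(q-1)L$, so there are at least $q$ of them.

Let $\omega$ be the largest difference between the values $\langle\mathbf u,\mathbf Z\rangle$ of two heavy types. Since $q>2m+m'$, both types of some clause are heavy. Their values are opposite, so $|\langle\mathbf u,\mathbf Z\rangle|\le\omega$ for every heavy type.

Assume that $\omega<\tau/2$. The two types of a variable have values summing to $-2\tau$, so at most one of them is heavy. By counting, all clause types are heavy, and each variable has exactly one heavy type $-\eta\mathbf e_0+s_j\mathbf e_j$. It follows that $|Z_j-s_j\tau|\le\omega$ for each variable and $|\tau+Z_a+Z_b+Z_c|\le\omega$ for each clause. Therefore

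$$
\tau\,|1+s_a+s_b+s_c|\le4\omega<2\tau .
$$

The integer $1+s_a+s_b+s_c$ is even, so it vanishes for every clause. This contradicts unsatisfiability. Hence $\omega\ge L/4$, and by Eq. (7) the contributions of two heavy types differ by at least $\delta L/32$.

(ii) Suppose $L/2\le g<k-L/2$. Then $S$ contains at least $L/2$ assets of each kind. Every gadget contribution exceeds every ladder contribution by at least $\delta g/14\ge\delta L/32$.

In cases (i) and (ii), $S$ contains two groups of at least $k/(4q^2)$ assets whose contributions differ by at least $\delta k/(32q)$. Equation (6) then gives $\Delta(S)\ge k^2/n$ and $D(S)\ge k^6/n^2$.

(iii) Suppose $g<L/2$. List $S$ as $i_1<\dots<i_k$, so that $i_1$ is a ladder asset. Since $t_j\ge j/n$ for all $j$,

$$
r_{i_k}-r_{i_1}\ge(1-\delta)\sum_{j\in S}(t_j-t_{i_1})\ge(1-\delta)\frac{k(k-1)}{2n}.
$$

The $k'=k-g\ge k/2$ ladder assets satisfy $r_{i_{a+1}}-r_{i_a}\ge(1-\delta)(k'-a)/n$ for $a<k'$. The calculation in Proposition 3 gives

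$$
D(S)\ge(1-\delta)^2\,\frac{k'^2(k'^2-1)(4k'^2-1)}{90n^2}\ge\frac{k'^6}{160\,n^2}\ge2^{-14}\frac{k^6}{n^2}.\qquad ∎
$$

## V. RISK PARITY FOR HIGHER-DEGREE POLYNOMIALS

Let $K\ge2$, and let $\mathbf T$ be a symmetric tensor of order $K$ with entries in $[0,1]$. Define

$$
r_i(\mathbf p)=\sum_{j_2,\dots,j_K}T_{ij_2\dots j_K}\,p_{j_2}\cdots p_{j_K},\qquad F(\mathbf p)=\frac1K\sum_ip_i\,r_i(\mathbf p), \tag{8}
$$

so that $\partial_iF=r_i$. The contribution of $i\in S$ is $r_i(\mathbf 1_S)$, and $\Delta(S)$ is defined as before. Adding a constant to all entries does not change $\Delta(S)$, so any bounded tensor can be brought to this form by shifting and scaling. For $K=2$, the setting includes indefinite matrices.

Proposition 1 relied on convexity, which we no longer have. Instead, we let weight flow from assets of high marginal risk to assets of low marginal risk. Such a flow lowers $F$ quickly, but it may push weights above the cap. We use the KKM lemma to choose a starting point at which initial weight plus total inflow is the same for every asset, which keeps the flow below the cap. Equalizing functions by the KKM lemma is a familiar device in fair division; see, for example, [14, Lemma 8].

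**Proposition 6.** *For every twice continuously differentiable $F:\mathbb R^n\to\mathbb R$, there is $\mathbf p\in\mathcal P_1$ such that*

$$
\partial_jF(\mathbf p)-\partial_iF(\mathbf p)\le\omega:=\frac{\max_{\mathcal P_1}F-\min_{\mathcal P_1}F}{n-k}\qquad\text{for all }i,j\in\operatorname{supp}\mathbf p .
$$

*Proof.* Suppose not. Set

$$
w_{ij}(\mathbf p)=p_ip_j\max\{\partial_jF(\mathbf p)-\partial_iF(\mathbf p)-\omega,\,0\},\qquad W=\sum_{i,j}w_{ij}.
$$

Then $W$ is positive on the compact set $\mathcal P_1$. Let $W_0>0$ be its minimum there, and put $a_{ij}=w_{ij}/\max\{W,W_0\}$. On $\mathcal P$ these rates are nonnegative and $\sum_{i,j}a_{ij}\le1$, with equality on $\mathcal P_1$. Consider the flow

$$
\dot p_i=\sum_j\big(a_{ij}(\mathbf p)-a_{ji}(\mathbf p)\big).
$$

Its right-hand sides sum to zero, and the $i$-th is $p_i$ times a locally Lipschitz function. A trajectory starting in $\mathcal P$ therefore stays in $\mathcal P$ for all time, keeps its zero coordinates at zero, and depends continuously on its starting point.

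For a starting point $\mathbf p(0)\in\mathcal P$, define

$$
u_i=p_i(0)+\int_0^{n-k}\sum_ja_{ij}(\mathbf p(t))\,dt .
$$

These are continuous functions of $\mathbf p(0)$ with three properties:

- $p_i(t)\le u_i$ for $0\le t\le n-k$;
- $k\le\sum_iu_i\le n$;
- $u_i=0$ whenever $p_i(0)=0$.

Let $C_i$ be the closed set of starting points at which $u_i=\max_ju_j$. This maximum is positive, so it is attained in $\operatorname{supp}\mathbf p(0)$. The KKM lemma gives a starting point at which all $u_i$ are equal, and hence at most one.

The trajectory from this point stays in $\mathcal P_1$ until time $n-k$. Along it $\sum_{i,j}a_{ij}=1$, and so

$$
\frac d{dt}F(\mathbf p(t))=-\sum_{i,j}a_{ij}\,(\partial_jF-\partial_iF)<-\omega .
$$

Thus $F$ decreases by more than $(n-k)\omega$ within $\mathcal P_1$, contradicting the definition of $\omega$. ∎

**Theorem 7 (Optimal parity in every degree).** *For every symmetric tensor of order $K$ with entries in $[0,1]$, there is a set $S$ of size $k$ with*

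$$
\Delta(S)\le\frac{k^K}{K(n-k)}+\mathcal O\big(K^2k^{K-3/2}\sqrt{\log k}\big).
$$

*For some such tensor, every set of size $k$ has $\Delta(S)\ge(k-1)^K/(Kn)$. For fixed $K$ and $n^{2/3}(\log n)^{1/3}\ll k\ll n$, the worst-case minimum spread is therefore $(1+o(1))\,k^K/(Kn)$.*

*Proof.* The function $F$ in Eq. (8) takes values in $[0,k^K/K]$ on $\mathcal P_1$. Proposition 6 gives $\mathbf p\in\mathcal P_1$ on whose support the $r_i(\mathbf p)$ differ by at most $k^K/(K(n-k))$.

We round $\mathbf p$ bitwise. On $\mathcal P$, the first partial derivatives of $r_i$ lie in $[0,Kk^{K-2}]$, and the second lie in $[0,K^2k^{K-3}]$. Passing to $\mathbf p^{(J)}$ thus changes each $r_i$ by at most $Kk^{K-2}$.

At stage $j$ there are at most $2^{j-1}k$ pairs. Choose their signs independently and uniformly, and apply the updates one at a time. All intermediate points lie in $\mathcal P_1$. By Taylor's theorem, each update changes the expectation of $r_i$ by at most $4^{-j}K^2k^{K-3}$, since the linear term has mean zero. The total change in expectation is at most $2^{-j}K^2k^{K-2}$.

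Reversing one sign changes $r_i(\mathbf p^{(j-1)})$ by at most $c=2^{1-j}Kk^{K-2}$. For a function of $N$ independent signs with this property, the bounded differences inequality [15] bounds the probability of deviating from the mean by at least $t$ by $2e^{-2t^2/(Nc^2)}$. Take

$$
t=2^{-j/2}Kk^{K-3/2}\sqrt{\ln(2^{j+2}k)} .
$$

By Eq. (3) and a union bound, with probability at least $1/2$ no $i\in U_j$ deviates by more than $t$. Fix such signs at each stage. Summing the errors over $j$ proves the upper bound.

For the lower bound, take $T_{j_1\dots j_K}=\min(j_1,\dots,j_K)/n$. As in Eq. (5), $r_{i_{a+1}}-r_{i_a}\ge(k-a)^{K-1}/n$. Hence $\Delta(S)\ge\frac1n\sum_{a=1}^{k-1}a^{K-1}\ge(k-1)^K/(Kn)$. ∎

Taking $\mathbf T$ to be an adjacency matrix gives the first claim of the following corollary. The second is proved in Appendix A.

**Corollary 8.** *Every graph on $n$ vertices has an induced subgraph on exactly $k$ vertices whose maximum and minimum degrees differ by at most $\frac{k^2}{2(n-k)}+\mathcal O(\sqrt{k\log k})$. For $n^{2/3}(\log n)^{1/3}\ll k\ll n$, this is optimal up to a factor $1+o(1)$.*

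## VI. RESOURCE ANALYSIS

Algorithm 1 solves $n-k$ convex quadratic programs and runs the Gram–Schmidt walk at most $2\lceil\log_2n\rceil$ times in expectation. Its cost is polynomial for every $k$, and it calls no binary solver. By comparison, the bound for the hybrid method of [4] is $\sqrt{\binom nk/M}$ times a polynomial number of oracle queries, where $M$ counts the optima. The two methods have different goals. The hybrid method seeks a stationary point of a reformulation of Eq. (1). Algorithm 1 controls the parity term, and we make no claim that it minimizes Eq. (1) as a whole.

Returns can be taken into account by screening. If enough assets are available, run Algorithm 1 on the $k+\lceil k/(2\varepsilon)\rceil$ assets of highest expected return. The resulting spread is at most $\varepsilon k+\mathcal O(\sqrt{\log k})$. If all covariances are at least $\rho>0$, the mean contribution is at least $\rho k$. Each selected asset then carries a share

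$$
\frac1k\left(1\pm\frac{\varepsilon+\mathcal O(\sqrt{\log k}/k)}{\rho}\right)
$$

of the total variance.

Theorems 4 and 5 also delimit the role of quantum search. Let $n=\lceil k^{1/\gamma}\rceil$ with rational $1/2<\gamma<1$, and fix a target spread $c\,k^2/n$.

- If $c>1/2$, Algorithm 1 meets the target on every sufficiently large instance.
- If $c<1/2$, no bounded-error polynomial-time quantum algorithm meets it on all instances that admit exact parity, unless $\mathrm{NP}\subseteq\mathrm{BQP}$. This follows by taking $\delta<1-2c$ in Theorem 5 and checking the spread of the output.

Under that complexity assumption, polynomial-time quantum and classical algorithms have the same optimal guarantee to leading order. Exponential-time methods such as Grover adaptive search are relevant for targets below this threshold.

## VII. CONCLUSION

We have determined how much parity is lost when $k$ of $n$ assets must be held at equal weight. The worst-case disparity is $\Theta(k^6/n^2)$ for all $k\ge\sqrt n$, and the worst-case spread is $(1/2+o(1))k^2/n$ for $\sqrt n(\log n)^{1/4}\ll k\ll n$. A sequence of convex programs followed by rounding attains both bounds, and improving the constant in the spread is NP-hard. Non-convex polynomials of degree $K$ obey the same law with constant $1/K$.

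Three questions remain open. First, our bounds do not match for $k\ll\sqrt n$, where Remark 1 shows that integrality can dominate. Second, we do not know whether the term $\sqrt{\log k}$ in Theorem 4 can be replaced by a constant. Third, Theorem 7 is an existence result, and we have no efficient classical or quantum algorithm for the point supplied by Proposition 6.

## APPENDIX A: SHARPNESS FOR GRAPHS

We use a random graph with graded edge probabilities, an idea that appears in [6, Sec. 3.1]. Join each pair $i\ne j$ independently with probability $\Lambda_{ij}$. Fix $\eta\in(0,1/4)$ and put $m=\lceil\eta k\rceil$.

Let $U\subseteq S$ with $|U|=m$ and $|S|=k$. The sum over $U$ of the degrees inside $S$ is a sum of at most $mk$ independent variables with values in $[0,2]$. By the bounded differences inequality, it deviates from its mean by more than $2k\sqrt{m\ln(2n)}$ with probability at most $2(2n)^{-2k}$. There are at most $(2n)^k$ pairs $(U,S)$. Hence there is a graph in which, for every such pair, the average degree over $U$ is within $2\sqrt{k\ln(2n)/\eta}$ of its mean.

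Now list any $S$ as $i_1<\dots<i_k$. The expected degree of $i_a$ inside $S$ is $r_{i_a}-i_a/n$, where the $r_{i_a}$ are the ladder contributions. By Eq. (5), these contributions increase with $a$, and

$$
r_{i_{k-m+1}}-r_{i_m}\ge\frac{k(k-2m+1)}{2n}.
$$

Comparing the first $m$ vertices of $S$ with the last $m$ shows that two degrees differ by at least

$$
\frac{k(k-2m+1)}{2n}-1-4\sqrt{k\ln(2n)/\eta}.
$$

For $k\gg n^{2/3}(\log n)^{1/3}$ this equals $(1-2\eta-o(1))\,k^2/(2n)$. Since $\eta$ was arbitrary, the second claim of Corollary 8 follows. ∎
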